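# Minimum Mean Delay of Wireless Local Area Networks with Multipacket Reception under Heavy Poisson Load

Claude

*Autonomous unpublished manuscript*

***Abstract -*** Delay analyses of WLANs usually start from a given protocol. This paper asks for the smallest mean delay that any protocol can achieve. We consider $N\ge 2M$ stations with equal Poisson arrival rates, on a channel that decodes up to $M$ simultaneous packets and gives error-free feedback. The load is a fraction $1-\varepsilon\ge 1/2$ of the channel capacity. Time division and cyclic polling then have a mean delay of order $N/\varepsilon$. We prove that, when data packets may carry control information, the minimum mean delay in packet transmission times is

$$\frac{1}{2M\varepsilon}+\frac{N}{M}\Big(\log^*\min\{N,1/\varepsilon\}+O(1)\Big),$$

where $\log^*$ is the iterated logarithm. A collision-free backoff protocol attains this value with one header bit per packet, and headers of unlimited size cannot improve on it. When data packets carry no control information, the minimum is $\Theta(1/\varepsilon+N/\sqrt\varepsilon)$ for all sufficiently small $\varepsilon$.

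The results cover single-packet and multipacket reception, with or without carrier sensing. The implied constants depend only on $M$ and on the relative lengths of idle, collision and success slots.

# I. INTRODUCTION

## A. Motivation and Summary of Contribution

A traffic load is of little use to a wireless local area network (WLAN) if it can be carried only with very long delay. Zhang, Liew and Chen [1], [2] made this point for exponential backoff (EB) on a channel with multipacket reception (MPR). In their model the window is multiplied by $r$ after each failure, and failures occur with a constant probability $p_c$. For large populations they found that the mean delay is finite only when $p_cr^2<1$. Delay can therefore diverge well below the saturation throughput.

Their analysis leaves open how much of this penalty is due to EB and how much is unavoidable when each station sees only its own queue. Two questions arise: (i) what is the least mean delay at a given load, over all protocols; and (ii) how much control information, and what growth of the windows, are needed to reach it? We answer both for symmetric Poisson traffic at a load $1-\varepsilon\ge1/2$, with $N\ge2M$ stations and a fixed MPR capability $M$. The contributions are as follows.

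- We determine the minimum mean backlog to within a constant number of packets per station. It exceeds the backlog of one centralized queue by $\log^*\min\{N,1/\varepsilon\}+O(1)$ packets per station. The cost of decentralization is thus unbounded, but it grows extremely slowly and does not multiply the heavy-traffic factor $1/\varepsilon$.

- We prove the lower bound for all protocols in the model. They may use collisions, reservation packets, shared randomness, unlimited headers and free polling by the access point (AP).

- We meet the bound with a protocol that needs a single "more data" bit per packet. Each station holds back a small reserve of packets, and its polling window grows as a tower of exponentials.

- We show that this bit is essential. Without it, the minimum mean delay is $\Theta(1/\varepsilon+N/\sqrt\varepsilon)$ for small $\varepsilon$, even if separate control packets are allowed.

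The condition $p_cr^2<1$ of [1] suggests where the tower comes from. Say that a polling window fails if it brings the station no new packet. A window of $\ell$ mean inter-arrival times fails with probability $e^{-\ell}$, so the next window may be almost $e^{\ell/2}$ times as long. Each failure uses up one reserve packet, and a slot is lost only when the reserve is exhausted. Hence about $\log^*(1/\varepsilon)$ reserve packets bring the loss below $\varepsilon$. This is only a heuristic, and the proofs use no decoupling assumption.

## B. Related Work

The analysis in [1] follows the fixed-point method of Bianchi [3]. Rigorous work on backoff has mostly concerned stability. Håstad, Leighton and Rogoff [4] proved that superlinear polynomial backoff with finitely many queues is stable at every load below one. Goldberg and Lapinskas [5] proved that every backoff protocol is unstable in the queue-free model. For an infinite population, bounds on the throughput of arbitrary protocols are given in [6], [7], and for MPR in [8]. They do not describe the delay of a finite population at higher loads.

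At such loads, time division and cyclic polling have delay of order $N/\varepsilon$ [9]. The protocol of Ouyang and Teneketzis [10] has a delay bound of the same order and also handles unequal rates. The closest earlier work concerns adversarial arrivals with $M=1$. Chlebus, Kowalski and Rokicki [11] used control bits and queue thresholds to remain stable at full load. Bienkowski *et al.* [12] kept the backlog within $O(N^2)$ of the centralized optimum and showed that this order is necessary against an adversary. To our knowledge, the best previous guarantee on the excess backlog under Poisson traffic is therefore $O(\min\{N/\varepsilon,N^2\})$, and no matching lower bound was known.

Several of our ingredients are established ideas. Piggybacked reservations are standard, and the tradeoff between protocol information and delay goes back to Gallager [13]. A square-root relation between signalling rate and queue uncertainty appears in load balancing [14]. We identify some of the colliding stations in the manner of Molle's genie [6], use the rectangle property of communication protocols [15], and bound a mean backlog by Kingman's quadratic argument [16].

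Section II gives the model and the two theorems. Section III proves the lower bounds, and Section IV constructs the protocols. Section V concludes the paper. Two longer estimates are placed in the appendices.

# II. SYSTEM MODEL

## A. System Setup

There are $N\ge2M$ stations with infinite buffers, initially empty. Packets arrive at the stations as independent Poisson processes, each of rate $\lambda$. In every slot a station stays silent, sends one data packet from its queue, or sends one control packet. If at most $M$ stations transmit, all their packets are decoded. Otherwise there is a collision and none is decoded.

After a slot, all stations learn whether it was idle, a collision or a success. After a success they also learn the sender, type and header of each decoded packet. Headers are finite binary strings. A *protocol* specifies each station's action and header as a measurable function of its own past arrivals, the past feedback, and a shared random seed independent of the arrivals. It may depend on all system parameters. Polling is included, because every station can reproduce the decisions of the AP.

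Control packets may have arbitrary headers. We distinguish three classes of protocols, according to whether data packets carry no header bits, one bit, or arbitrarily many.

## B. Length of Timeslots and Wasted Capacity

As in [1], a slot has length $T_{idle}$, $T_{coll}$ or $T_{succ}$ according to its outcome. We take $T_{succ}=1$ and $T_{idle},T_{coll}\in(0,1]$. This covers slotted ALOHA, basic access and RTS/CTS access. The load is

$$N\lambda=M(1-\varepsilon),\qquad 0<\varepsilon\le 1/2 .$$

Throughout, $c$, $C$ and the implied constants depend only on $M$, $T_{idle}$ and $T_{coll}$.

Let $Q_i(t)$ be the backlog of station $i$, and let $A_i[s,t)$ count its arrivals in $[s,t)$. Omitting the subscript denotes the sum over stations, and $A(t)$ counts all arrivals up to time $t$. The *waste* of a slot is $M$ times its length, minus the number of data packets that it delivers. Let $W(t)$ be the total waste of the slots that start before $t$. Then

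$$|Q(t)-A(t)+Mt-W(t)|\le M, \tag{1}$$

since the left side is zero at slot boundaries.

As a benchmark we use the workload of one centralized queue drained at rate $M$:

$$Z(t)=A(t)-Mt+I(t),\qquad I(t)=\sup_{s\le t}\,(Ms-A(s)). \tag{2}$$

By (1), $I(t)\le W(t)+M$, and so

$$Q(t)\ge Z(t)-2M. \tag{3}$$

By the Pollaczek–Khinchine formula [17], $Z(t)$ increases in distribution to a limit $Z_\infty$. This limit is a sum of $n$ independent uniform variables on $[0,1]$, where $n$ has probability $\varepsilon(1-\varepsilon)^n$. Using Wald's identity for the second relation, we obtain

$$\mathrm E[Z_\infty]=\frac{1-\varepsilon}{2\varepsilon},\qquad \Pr\{Z_\infty\le x\}\le2\varepsilon(x+1). \tag{4}$$

## C. Minimum Mean Delay

Let $\bar Q=\limsup_{t\to\infty}t^{-1}\int_0^t\mathrm E[Q(s)]\,ds$. Following Little's law, we define the mean delay as $\bar Q/(N\lambda)$. Its infima over the three classes of protocols are $D_0^*\ge D_1^*\ge D_\infty^*$. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to obtain a value at most 1, and put

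$$L=\min\{N,1/\varepsilon\}.$$

***Theorem 1:*** There is a constant $C$ such that, for all $N\ge2M$ and $0<\varepsilon\le1/2$,

$$\frac1{2M\varepsilon}+\frac NM(\log^*L-C)\le D_\infty^*\le D_1^*\le\frac1{2M\varepsilon}+\frac NM(\log^*L+C).$$

***Theorem 2:*** There are constants $\varepsilon_0,c,C>0$ such that, for all $N\ge2M$ and $0<\varepsilon\le\varepsilon_0$,

$$c\Big(\frac1\varepsilon+\frac N{\sqrt\varepsilon}\Big)\le D_0^*\le C\Big(\frac1\varepsilon+\frac N{\sqrt\varepsilon}\Big).$$

Since $\varepsilon\log^*L$ is bounded, Theorem 1 follows once we show that the optimal $\bar Q$ is $1/(2\varepsilon)+N(\log^*L+O(1))$.

***Remark 1:*** For every $\varepsilon\le1/N$, the optimal excess over the centralized backlog is $N(\log^*N+O(1))$. Against an adversary, with $M=1$, it is $\Theta(N^2)$ [12].

# III. LOWER BOUNDS ON DELAY

We first show that, unless capacity is wasted, a station influences the schedule only through the headers of its delivered packets. A station that has received no new traffic is then served as though it had, and its queue drains.

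## A. Departures from the predicted action

Fix a stopping time and call it time 0. Condition on the seed and on all earlier arrivals. The remaining randomness consists of $N$ independent Poisson processes.

For each slot that starts at or after time 0, we define a *record*. Scan the stations in order and note whether each one transmits, stopping after the $(M+1)$th transmitter. If there are at most $M$ transmitters, note their packet types and headers as well. The records determine the feedback and the slot boundaries.

The event that a given sequence of records occurs is an intersection of $N$ events, each involving the arrivals of one station. Hence the stations are independent given the past records. Let $p_i$ be the conditional probability that station $i$ transmits in the next slot. Its *predicted action* is to transmit if $p_i>1/2$ and to stay silent otherwise. Station $i$ has an *incident* in the slot if it is scanned and departs from its predicted action, or if a control packet from it is decoded.

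**Lemma 1:** Let $\kappa=1+3(M+1)/\min\{T_{idle},T_{coll}\}$. The expected number of incidents in the slots that start in $[0,T)$ is at most $\kappa\,\mathrm E[W(T)-W(0)]$.

Proof: Condition on the past records. Put $d_i=\min\{p_i,1-p_i\}$ and $d=\sum_id_i$. Whether station $i$ is scanned is independent of its own action. The expected number of scanned departures is therefore

$$\sum_i\Pr\{i\text{ is scanned}\}\,d_i\le\min\{d,M+1\},$$

because $d_i\le p_i$ and at most $M+1$ transmitters are scanned.

The number $n$ of transmitters satisfies $|\mathrm E[(-1)^n]|=\prod_i(1-2d_i)\le e^{-2d}$. Thus

$$\Pr\{n\ne M\}\ge(1-e^{-2d})/2\ge\min\{d,1\}/3 .$$

A slot with $n\ne M$ wastes at least $\min\{T_{idle},T_{coll}\}$. Also, the number of decoded control packets in a slot is at most its waste. This proves the bound for one slot. We may sum over slots, since the past records determine whether a slot starts before $T$. ∎

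Let $B_i$ be the event that station $i$ has an incident in a slot that starts in $[0,T)$.

**Lemma 2:** Consider two realizations outside $B_i$ that differ only in the arrivals of station $i$ after a time $s\ge0$.

(a) If station $i$ is decoded in a slot starting in $[s,T)$ in one realization, then the first such slot is the same in both, and station $i$ delivers a data packet there in both.

(b) If data packets have no headers, the records of all slots starting in $[0,T)$ agree.

Proof: Suppose that the records agree before some slot. Then the other stations act identically in that slot, and the predicted action of station $i$ is the same. If $i$ is not scanned, it does not affect the record. If it is scanned, it follows the prediction in both realizations, and any decoded packet from it is a data packet. So the two records can differ only in the header of a decoded data packet of station $i$. Both statements follow by induction. ∎

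## B. A small backlog forces waste

Define

$$u_0=0,\qquad \tau_k=20\cdot2^ke^{u_{k-1}},\qquad u_k=u_{k-1}+\tau_k. \tag{5}$$

For $k\ge2$ we have $u_k\le2^{5u_{k-1}}$, and hence $10u_k\le2^{10u_{k-1}}$. It follows that $\log^*u_k\le k+O(1)$.

**Lemma 3:** Let $K\ge2$ be an integer, $T=Ku_K/\lambda$ and $\delta=1/(8\kappa Ke^{u_K})$. If $Q(0)\le(K-2)N$, then $\mathrm E[W(T)-W(0)]\ge\delta N$.

Proof: Suppose not. By (1) and $N\ge2M$, we have $\mathrm E[Q(s)]\le KN$ for $0\le s\le T$. Define

$$y(s)=\frac1N\sum_i\mathrm E\big[(K-Q_i(s))^+\big].$$

Since $|x|=x+2(-x)^+$,

$$\frac1N\sum_i\mathrm E|Q_i(s)-K|\le2y(s). \tag{6}$$

Fix $s\in[0,T-u_K/\lambda]$ and a station $i$, and put $s_k=s+u_k/\lambda$. Given a realization $\omega$, let $\omega^k$ be obtained by deleting the arrivals of station $i$ in $[s,s_k)$. The law of $\omega^k$ is that of $\omega$ conditioned on an event of probability $e^{-u_k}$. Let $E_{i,k}$ be the event that no successful data transmission of station $i$ starts in $[s_{k-1},s_k)$.

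In $\omega^K$ the station has at most $Q_i(s)$ packets to send during $[s,s_K)$. So $\omega^K\in E_{i,k}$ for at least $(K-Q_i(s))^+$ values of $k\in\{1,\dots,K\}$. The realizations $\omega^K$ and $\omega^{k-1}$ agree before $s_{k-1}$. By Lemma 2(a), $\omega^K\in E_{i,k}$ implies $\omega^{k-1}\in E_{i,k}$, unless one of the two lies in $B_i$. Therefore

$$\mathrm E\big[(K-Q_i(s))^+\big]\le\sum_{k=1}^Ke^{u_{k-1}}\Pr\{E_{i,k}\}+2Ke^{u_K}\Pr\{B_i\}. \tag{7}$$

On $E_{i,k}$ we have $Q_i(s_k)-Q_i(s_{k-1})\ge A_i[s_{k-1},s_k)-1$. By Chebyshev's inequality, the right side is below $\tau_k/2$ with probability at most $5/\tau_k$. Let $y^*$ be the supremum of $y$ on $[s,s_K]$. Markov's inequality and (6) give

$$\frac1N\sum_i\Pr\{E_{i,k}\}\le\frac{5+8y^*}{\tau_k}.$$

Lemma 1 gives $N^{-1}\sum_i\Pr\{B_i\}\le\kappa\delta$. Averaging (7) over $i$, we obtain

$$y(s)\le\frac{5+8y^*}{20}+\frac14\le\frac12+\frac{y^*}2 .$$

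Apply this inequality $K$ times, and use $y\le K$. The result is $y(0)\le1+K2^{-K}<2$. But $y(0)\ge K-Q(0)/N\ge2$, a contradiction. ∎

## C. Proof of the lower bound in Theorem 1

We must show that the backlog forced by Lemma 3 adds to that of the centralized queue. If $L$ is bounded by a constant, the claim follows from (3) and (4). So let $L$ be large, and let $K$ be the largest integer with $u_{K+2}\le L$. Then $K\ge\log^*L-O(1)$, and each of $K$, $u_K$ and $e^{u_K}$ is at most $\ln L$. In Lemma 3, therefore,

$$MT\le2N\ln^2L,\qquad \delta\ge1/(8\kappa\ln^2L).$$

Let $t_0=0$, and let $t_{j+1}$ be the first time at or after $t_j+T$ at which $Z=0$. Put

$$\eta_j=t_{j+1}-t_j,\qquad W_j=W(t_j+T)-W(t_j),\qquad V_j=I(t_{j+1})-I(t_j).$$

The pairs $(\eta_j,V_j)$ are identically distributed, and each is independent of the past at $t_j$. The function $I$ is constant on $[t_j+T,t_{j+1}]$. Set $w=N/(24\kappa\ln^4L)$. By (2) and Doob's inequality, for large $L$,

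$$\sqrt{\mathrm E[V_j^2]}\le\varepsilon MT+2\sqrt{MT}\le\frac{5N\ln^2L}{\sqrt L}\le\frac w2. \tag{8}$$

Define the shortfall $\Gamma(t)=\big((K-3)N-W(t)+I(t)\big)^+$, and write $\Gamma_j=\Gamma(t_j)$. By (1) and (2),

$$Q(t)\ge Z(t)+(K-3)N-\Gamma(t)-M. \tag{9}$$

Condition on the past at $t_j$. If $\Gamma_j>0$, then $Q(t_j)\le(K-2)N$, and Lemma 3 applies. Since $W_j\le3N\ln^2L$, it gives $\mathrm E[\min\{W_j,N\}]\ge w$. Scale $\min\{W_j,N\}$ down to a variable $W_j'$ whose conditional mean is exactly $w$. If $\Gamma_j=0$, put $W'_j=0$. In both cases $\Gamma_{j+1}\le(\Gamma_j-W_j'+V_j)^+$, and (8) yields

$$\mathrm E[\Gamma_{j+1}^2\mid\text{past at }t_j]\le\Gamma_j^2-w\Gamma_j+2Nw .$$

Let $J$ be the number of indices $j$ with $t_j<t$. Summing over these indices gives

$$\mathrm E\Big[\sum_{j<J}\Gamma_j\Big]\le\Gamma_0^2/w+2N\,\mathrm E[J].$$

On $[t_j,t_{j+1})$ we have $\Gamma\le\Gamma_j+V_j$. The Harris–FKG inequality states that square-integrable increasing functions of a Poisson process are nonnegatively correlated [18, Theorem 20.4]. Adding arrivals increases $\eta_j$ and decreases $V_j$, so $\mathrm E[\eta_jV_j]\le\mathrm E[\eta_0]\mathrm E[V_0]\le N\,\mathrm E[\eta_0]$. Hence

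$$\int_0^t\mathrm E[\Gamma(s)]\,ds\le\mathrm E[\eta_0]\big(\Gamma_0^2/w+3N\,\mathrm E[J]\big).$$

By the elementary renewal theorem, the right side divided by $t$ tends to $3N$. Now (9) and (4) give

$$\bar Q\ge\frac{1-\varepsilon}{2\varepsilon}+(K-6)N-M,$$

which is the required bound. ∎

## D. Proof of the lower bound in Theorem 2

The term $c/\varepsilon$ follows from (3) and (4). For the other term, assume $\bar Q<\infty$, and put $\tau=1/(12\kappa\varepsilon)$ and $T=\tau/\lambda$.

Apply subsection III-A with the origin at a time $s$, and resample the arrivals of station $i$ after $s$ independently. For small $\varepsilon$, the central limit theorem shows that the two arrival counts on $[s,s+T)$ differ by at least $\sqrt\tau/2$ with probability at least $2/3$. If neither realization lies in $B_i$, Lemma 2(b) shows that the two values of $Q_i(s+T)$ differ by the same amount. Thus

$$\Pr\{Q_i(s+T)\ge\sqrt\tau/2\}+\Pr\{B_i\}\ge1/3 .$$

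Summing over $i$ and using Lemma 1, we obtain

$$\frac2{\sqrt\tau}\,\mathrm E[Q(s+T)]+\kappa\,\mathrm E[W(s+T)-W(s)]\ge\frac N3 .$$

Average over $s\in[0,S]$, and let $S\to\infty$ along a sequence on which $\mathrm E[Q(S+T)]$ is bounded. By (1), the second term contributes at most $\kappa\varepsilon MT\le N/6$ in the limit. Hence $\bar Q\ge N\sqrt\tau/12$. ∎

# IV. PROTOCOLS THAT MEET THE BOUNDS

## A. Token scheduler

In both protocols, each station issues *tokens* at integer times, and it uses its oldest unused token whenever it is polled. Let $\theta_i(t)$ be the issue time of the first token of station $i$ that is not used before slot $t$. This time may lie in the future. The token rules are designed so that the AP can compute $\theta_i(t)$ from the packets it has already received.

In slot $t$ the AP takes the $M$ stations with the smallest $\theta_i(t)$, breaking ties by index, and polls those with $\theta_i(t)\le t$. Every polled station transmits. If nobody is polled, station 1 sends a filler control packet. There are thus no collisions, and all slots have length 1.

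Define the *frontier* $\phi(t)$ as the smaller of $t+1$ and the $M$th smallest $\theta_i(t)$. It is nondecreasing. Polled stations have $\theta_i(t)\le\phi(t)$, and unpolled stations have $\theta_i(t)\ge\phi(t)$. If fewer than $M$ stations are polled, then $\phi(t)=t+1$.

Let $\Lambda_i(t)$ count the tokens of station $i$ that are issued before $\phi(t)$ and not used before slot $t$. At most $M-1$ of these counts are nonzero. Let $R_i$ count the tokens that station $i$ issues in a given interval. The next lemma controls the effect of allowing each station only one packet per slot.

**Lemma 4:** If $\Lambda_i(t)>0$ and $\phi=\phi(t)$, there is an integer $\phi'\in[0,\phi)$ with

$$\Lambda_i(t)\le R_i[\phi',\phi)-(1+1/M)\min_jR_j(\phi',\phi).$$

Proof: Let $u$ be the last slot before $t$ in which station $i$ was not polled, and let $\phi'=\phi(u)$. If there is none, take $u=-1$ and $\phi'=0$. In slots $u+1,\dots,t-1$, station $i$ uses tokens issued in $[\phi',\phi)$. Hence $R_i[\phi',\phi)\ge t-u-1+\Lambda_i(t)$.

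At least $M$ stations $j$ have $\Lambda_j(t)=0$. Their tokens issued in $(\phi',\phi)$ were unused at the end of slot $u$. All of them were then used in slots $u+1,\dots,t-1$, at most $M-1$ per slot. So $M\min_jR_j(\phi',\phi)\le(M-1)(t-u-1)$. The two inequalities give the claim. ∎

## B. Tower backoff with one header bit

A *frame* consists of $F=16N$ slots. The mean number of arrivals per station in a frame is $\mu=\lambda F\in[8M,16M]$. The windows, measured in frames, are

$$\ell_1=1,\qquad\ell_{k+1}=4^{\sqrt{\ell_k}}, \tag{10}$$

that is, $1,4,16,256,2^{32},\dots$. The *reserve* $b$ is the least integer with $\ell_b\ge\max\{L,h_0\}$, where the constant $h_0$ is fixed in Appendix A. Thus $b=\log^*L+O(1)$.

Each station starts in stage 1 with a counter $X_i=0$. It also places $b$ placeholder packets in its queue, which are sent as control packets when their turn comes. It then follows four rules.

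1. Each arrival increases $X_i$ by one.
2. After $\ell_k$ frames in stage $k$, the station performs a *check*. If $X_i\ge2$, it issues a batch of $X_i$ tokens and starts stage 1 afresh. Otherwise it issues one token and enters stage $k+1$. In both cases it subtracts the number of tokens issued from $X_i$.
3. When polled, it sends the first packet in its queue. If the queue is empty, it sends a control packet, called a *null*, and increases $X_i$ by one.
4. The header bit is 1 exactly when another token of the same batch remains.

After a bit 1, the next token has the same issue time. After a bit 0, the AP knows the size of the batch, and hence the new stage and the time of the next check. The AP therefore always knows $\theta_i(t)$.

In this subsection and in Appendix A, $Q_i$ includes the placeholders, which can only increase it. We write $X_i(t)$ for the counter at the start of slot $t$, after any check. Then $Q_i$ equals $b+X_i$ plus the number of unused tokens. In particular, a null is sent only when $X_i\le-b-1$.

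The counter is at most zero after every check and after every null. Consequently, in stage $k$,

$$-(k-1)\le X_i\le\text{number of arrivals since the last check}, \tag{11}$$

where time 0 counts as a check. It also follows that

$$\text{the window preceding a stage }k\ge2\text{ contained at most }k-1\text{ arrivals}. \tag{12}$$

Let $U(t)$ be $M$ minus the number of queued packets sent in slot $t$. The main estimate says that capacity is seldom lost while the backlog is much larger than the reserves.

**Lemma 5:** There is a constant $C_1$ such that, with $q=N(b+C_1)$,

$$\limsup_{S\to\infty}\frac1S\sum_{t<S}\mathrm E\big[(Q(t)-q)^+U(t)\big]\le C\varepsilon N .$$

The proof is given in Appendix A.

*Proof of the upper bound in Theorem 1:* Put $P(t)=Q(t)-q-M$. Then $P(t+1)=P(t)+U(t)+\zeta$, where $\zeta=A[t,t+1)-M$ is independent of $P(t)$ and $U(t)$. We have $\mathrm E[\zeta]=-\varepsilon M$ and $\mathrm E[\zeta^2]\le M+\varepsilon^2M^2$. Squaring and using $0\le U\le M$ gives

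$$2\varepsilon M\,\mathrm E[P(t)]\le M+\varepsilon^2M^2+2\,\mathrm E[(Q(t)-q)^+U(t)]+\mathrm E[P(t)^2-P(t+1)^2].$$

Average over $t$ and apply Lemma 5. Arrivals within a slot add at most $M$ to the mean backlog, so

$$\bar Q\le\frac1{2\varepsilon}+Nb+O(N).\qquad∎$$

## C. A protocol without header bits

Let $g=\max\{2M,\lceil\sqrt{2/\varepsilon}\rceil\}$ and $\nu=\lambda(1+1/g)\le1$. The *ticks* are the times $\lceil m/\nu\rceil$ for $m\ge1$. Each station has a counter $X_i$, initially zero, which increases by one at every arrival. At each tick that it does not skip, the station acts as follows.

1. If $X_i>0$, it issues a data token and decreases $X_i$ by one.
2. If $X_i=0$, it issues a null token and skips the next $g$ ticks.

A data token is used to send a data packet, and a null token to send a control packet. The packet type alone tells the AP when the next token is issued.

**Lemma 6:** This protocol has $\bar Q\le C(1/\varepsilon+N/\sqrt\varepsilon)$.

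The proof is given in Appendix B. It completes the proof of Theorem 2.

# V. CONCLUSIONS AND DISCUSSIONS

For symmetric Poisson traffic with $N\ge2M$ and load $1-\varepsilon\ge1/2$, we have determined the minimum mean delay over all protocols to within an additive $O(N)$ when data packets may carry control information. The factor $N/\varepsilon$ of time division and polling is not inherent in distributed access. For small $\varepsilon$ it can be replaced by $1/\varepsilon+N/\sqrt\varepsilon$ without header bits. With one bit it becomes $1/\varepsilon+N\log^*L$. Neither order can be improved. The slot lengths enter Theorem 1 only through the constant $C$, so carrier sensing and RTS/CTS do not change its leading terms.

The constants have not been optimized, and they depend on $M$. Since $\log^*L\le5$ for any realistic network, the practical content of Theorem 1 is that the excess delay is essentially linear in $N$ and independent of the load. The lower bound shows that exact linearity is nevertheless impossible.

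We have treated the mean delay only. The optimal delay jitter, which is the second criterion of [1], is not determined here. Unequal rates, non-Poisson arrivals and feedback errors also remain open.

# APPENDIX A. PROOF OF LEMMA 5

Extend the arrival processes to negative times, only for the purpose of defining events. Fix a slot $t$. Put $\gamma=1/(8M)$, so that $\gamma\mu\ge1$, and put $N_1=\max\{N,h_0\}$, where $h_0$ is a large integer. All intervals below have integer endpoints.

*Step 1: A scale above which arrivals are regular.* For an integer $h\ge N_1$, let $\mathcal P_h$ be the following event: on every subinterval of $[t-4hF,t]$ of length at least $(\ln h)^{3/2}$ frames, the arrival count of every station is within a factor $1\pm\gamma$ of its mean. By the Chernoff bound,

$$\Pr\{\mathcal P_h^c\}\le2N(4hF+1)^2e^{-\gamma^2\mu(\ln h)^{3/2}/3}\le Ch^{-10}. \tag{13}$$

Let $H$ be the least integer $h\ge N_1$ such that $\mathcal P_{h'}$ holds for all $h'\ge h$.

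Fix an integer $h\ge H$. We claim that

$$\ell_k\le\sqrt h\quad\text{for every stage }k\text{ occupied during }[t-2hF,t]. \tag{14}$$

Otherwise, put $h'=\max\{h,\ell_k\}\le\ell_k^2$. The preceding window lies in $[t-4h'F,t]$ and has $(\log_4\ell_k)^2$ frames. If $h_0$ is large enough, this length exceeds $(\ln h')^{3/2}$. By (12), the window had at most $k-1\le\ell_{k-1}$ arrivals, which contradicts $\mathcal P_{h'}$.

By $\mathcal P_h$, a station's arrival count on any subinterval of $[t-4hF,t]$ of $v$ frames is within $\gamma\mu v+C\sqrt h$ of $\mu v$. With (11) and (14), this gives $|X_i|\le C\sqrt h$ during $[t-2hF,t]$. On an interval of $v$ frames in $[t-hF,t]\cap[0,\infty)$, the number of tokens issued therefore satisfies

$$(1-\gamma)\mu v-C\sqrt h\le R_i\le(1+2\gamma)\mu v+C\sqrt h. \tag{15}$$

For the lower bound, the tokens issued are at least the arrivals minus the increase of $X_i$. For the upper bound, there are at most $v+1$ checks, and each issues at most one token more than the number of arrivals since the previous check.

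*Step 2: The backlog in a slot with $U(t)>0$.* Suppose that station $i$ sends a null in slot $t$, using a token issued at time $\theta$. Counting packets and tokens gives

$$0=Q_i(t)\ge b+X_i(\theta)+A_i[\theta,t)+1 .$$

So the check at $\theta$ issued a single token. By (11), the stage $k$ entered at $\theta$ satisfies

$$k\ge b+2+A_i[\theta,t). \tag{16}$$

We must have $\theta\ge t-HF$. Indeed, otherwise take $h=\lceil(t-\theta)/F\rceil$. Then $\mathcal P_h$ gives $A_i[\theta,t)\ge7(h-1)$, whereas (14) gives $k\le\sqrt h$.

If $U(t)>0$, either a null is sent or fewer than $M$ stations are polled. In both cases $\phi=\phi(t)\ge t-HF$. Apply Lemma 4 and (15), with $v=(\phi-1-\phi')/F$ and $h=\lceil H+v+1\rceil$. Since $(1+1/M)(1-\gamma)\ge1+6\gamma$,

$$\Lambda_i(t)\le-4\gamma\mu v+C\sqrt{H+v+2}\le C\sqrt H .$$

For $0\le x\le t$, let $G_i(x)$ count the arrivals of station $i$ from its last check at or before $x$ up to time $t$. This quantity is nonincreasing in $x$. Take $x=\phi-1$. If station $i$ sent a null during $[x,t)$, then $Q_i(t)\le A_i[x,t)$. If it did not, then $Q_i(t)\le b+X_i(x)+A_i[x,t)+\Lambda_i(t)$. By (11), whenever $U(t)>0$,

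$$Q(t)\le Nb+G(\phi-1)+C\sqrt H\le CH^2. \tag{17}$$

The last inequality uses $G_i(\phi-1)\le CH$, which follows from Step 1.

*Step 3: Moments of the counters.* Let $\mathcal B_{i,1}(x)$ be the sure event. For $k\ge2$, let $\mathcal B_{i,k}(x)$ be the event that station $i$ has at most $k-1$ arrivals in some run of $\ell_{k-1}$ frames that ends at a multiple of $F$ in $(x-\ell_kF,x]$. By (12), the number of arrivals between the last check and time $x$ is at most

$$\xi_i(x)=\sum_{k\ge1}\mathbf 1\{\mathcal B_{i,k}(x)\}\,A_i[x-\ell_kF,x).$$

A Poisson variable of mean $m$ is at most $k$ with probability at most $2^ke^{-m/2}$. Hence $\Pr\{\mathcal B_{i,k}(x)\}\le\ell_k2^ke^{-4\ell_{k-1}}$ for $k\ge2$. By (10), this decays faster than any power of $\ell_k$. By the Cauchy–Schwarz and Minkowski inequalities, each fixed moment of $\xi_i(x)$ is bounded by a constant.

Let $\xi_i'$ be the part of the sum $\xi_i(t)$ with $\ell_k\le\sqrt{N_1}$. These variables are independent over $i$. The twentieth moment of their centered sum is $O(N^{10})$. So there is a constant $C_2$ with $\Pr\{\sum_i\xi_i'>C_2N\}\le CN_1^{-10}$.

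*Step 4: Irregular arrivals contribute $O(\varepsilon)$.* Put

$$\mathcal E_{N_1}=\mathcal P_{N_1}^c\cup\Big\{\sum_i\xi'_i>C_2N\Big\},\qquad\mathcal E_h=\mathcal P_h^c\ \ (h>N_1),\qquad\mathcal E=\bigcup_h\mathcal E_h .$$

Each $\mathcal E_h$ has probability at most $Ch^{-10}$ and depends only on the arrivals in $[t-4hF,t]$.

On $\mathcal E$, let $h$ be the largest index for which $\mathcal E_h$ occurs. Then $H\le h+1$. If also $U(t)>0$, (17) gives $Q(t)\le Ch^2$. The backlog falls by at most $M$ per slot, so (3) gives $Z(t-4hF)\le Ch^2$, where we set $Z=0$ at negative times. This last event is independent of $\mathcal E_h$. By (4) and dominated convergence,

$$\limsup_{t\to\infty}\mathrm E[Q(t)U(t);\mathcal E]\le C\sum_{h\ge N_1}h^2\cdot h^{-10}\cdot\varepsilon h^2\le C\varepsilon. \tag{18}$$

*Step 5: Regular arrivals.* Outside $\mathcal E$ we have $H=N_1\le CN$. If fewer than $M$ stations are polled, then $\phi=t+1$, and (14) gives $G(t)\le\sum_i\xi_i'\le C_2N$. By (17), $Q(t)\le q$ for a suitable constant $C_1$, so these slots contribute nothing. In all other slots, $U(t)$ is the number of nulls sent.

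Suppose first that $L=N$. Then $\ell_b\ge N_1$. By (14) and (16), no null is sent outside $\mathcal E$, and the lemma follows from (18).

Suppose now that $L=1/\varepsilon$. Charge each null to its station $i$, to the check time $\theta$ of its token, and to $j=\lfloor(t-\theta)/F\rfloor$. Each triple $(i,\theta,j)$ is charged at most once. By (12) and (16), a charge requires, for some $k\ge b+2$, that both $A_i[\theta-\ell_{k-1}F,\theta)$ and $A_i[\theta,\theta+jF)$ be at most $k$. The probability of this is at most

$$\sum_{k\ge b+2}4^ke^{-4(\ell_{k-1}+j)}\le Ce^{-2\ell_b-2j}.$$

Since $\theta\le\phi$, (17) shows that, outside $\mathcal E$, the amount $(Q(t)-q)^+$ charged is at most

$$\sum_{i'}\xi_{i'}(\theta-1)+A[\theta-1,\theta+(j+1)F)+C\sqrt{N_1}.$$

This variable does not depend on $t$ once $\theta$ and $j$ are fixed, and its $L^2$ norm is at most $CN(j+1)$. There are at most $NS/F$ pairs $(i,\theta)$ with $\theta$ a positive multiple of $F$ below $S$. By the Cauchy–Schwarz inequality, the mean charge per slot is at most

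$$\frac NF\sum_{j\ge0}CN(j+1)e^{-\ell_b-j}\le CNe^{-\ell_b}\le C\varepsilon N .$$

Together with (18), this proves the lemma. ∎

# APPENDIX B. PROOF OF LEMMA 6

Let $Y(t)$ be the total number of unused tokens at the start of slot $t$, so that $Q(t)\le X(t)+Y(t)$. The number of ticks in $(u,t]$ is within 1 of $\nu(t-u)$.

Looking back to the last null token of station $i$, or to time 0, we find

$$X_i(t)\le g+1+\sup_{0\le v\le t}\big(A_i[t-v,t)-\nu v\big).$$

Since $\lambda(e^{1/g}-1)\le\nu/g$, the exponential maximal inequality shows that the supremum exceeds $x$ with probability at most $e^{-x/g}$. The counters are independent, and so

$$\mathrm E[e^{X(t)/(2g)}]\le e^{CN},\qquad\mathrm E[X(t)]\le CNg. \tag{19}$$

Suppose that fewer than $M$ stations are polled in slot $u$. Then $\phi(u)=u+1$ and $Y(u)=\sum_i\Lambda_i(u)$. Define

$$\Psi_j(u)=\sup_{0\le v\le u}\big(\nu v-(1+1/M)A_j[u-v,u)\big).$$

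We have $R_i[u-v,u]\le\nu v+2$ and $R_j(u-v,u]\ge A_j[u-v,u)-X_j(u)$. Lemma 4 therefore gives

$$X(u)+Y(u)\le\Phi(u):=2M\big(1+X(u)+\max_j\Psi_j(u)\big).$$

Because $\nu\le(1+1/(2M))\lambda$, each $\Psi_j(u)$ has an exponential tail with a rate that depends only on $M$. By (19) and the Cauchy–Schwarz inequality, for every $u$,

$$\mathrm E[e^{c\Phi(u)/g}]\le e^{CN}. \tag{20}$$

Now let $u$ be the last slot before $t$ in which fewer than $M$ stations are polled. Slot 0 is such a slot. Suppose that a station issues $d$ data tokens and $z$ null tokens in $(u,t]$. Counting ticks gives $d+(g+1)z-g\le\nu(t-u)+1$. Also $d\le X_i(u)+A_i[u,t)$. Summing over the stations, we obtain

$$R(u,t]\le X(u)+\frac g{g+1}A[u,t)+\frac{N\lambda}g(t-u)+N .$$

By the choice of $g$,

$$N\lambda\Big(\frac g{g+1}+\frac1g\Big)=N\lambda\Big(1+\frac1{g(g+1)}\Big)\le M(1-\varepsilon/2).$$

Since $Y(t)\le Y(u)+R(u,t]-M(t-u-1)$, it follows that

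$$Y(t)\le N+M+\sup_{u\le t}\Big(A[u,t)-\big(N\lambda+\tfrac{\varepsilon M}4\big)(t-u)\Big)+\max_{u\le t}\Big(\Phi(u)-\tfrac{\varepsilon M}4(t-u)\Big).$$

The supremum has mean at most $2/\varepsilon$, by the Pollaczek–Khinchine formula. By (20) and Jensen's inequality, the maximum has mean at most

$$\frac gc\ln\Big(e^{CN}\sum_{v\ge0}e^{-c\varepsilon Mv/(4g)}\Big)\le Cg\big(N+\ln(g/\varepsilon)\big)\le C\Big(\frac N{\sqrt\varepsilon}+\frac1\varepsilon\Big).$$

With (19), this bounds $\mathrm E[Q(t)]$ uniformly in $t$ and proves the lemma. ∎
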